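# Sharp Worst-Case Exponents for Nonlinear Tomographic Reconstruction from Planar Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When X-rays are modeled by Gaussian vectors, gradient descent is known to invert the Beer–Lambert measurements of an image $x\in\mathbb R^n$ at a cost of at most $e^{O(\|x\|)}$, whatever the resolution. We determine what replaces this factor for true line integrals in the plane. For nonnegative band-limited images (polynomials on a disc) of norm at most $R$, where $1\le R\le\sqrt n$ and $n$ is large, the worst-case factor is $\exp(\Theta(R^{2/3}n^{1/6}))$. It governs the iteration count of projected gradient descent with steps in the usual stable range, and the noise amplification of the best estimator. The lower bounds hold for every choice of rays, and a parallel-beam scanner with fewer than $4n$ rays attains the upper bounds. Thus no guarantee polynomial in $n$ is possible, even at unit norm. For nonnegative pixel images, with a norm constraint and suitably chosen rays, the worst-case iteration count is $\exp((2+o(1))R\sqrt{\log n/\pi})$ up to a polynomial factor in $n$. The constant in this exponent cannot be lowered.

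## I. Introduction

Computed tomography (CT) infers the interior of an object from the fraction of X-rays absorbed along each of many lines. If $a_i^\top x$ is the integral of the attenuation $x$ along line $i$, that fraction is
$$y_i=f(a_i^\top x),\qquad f(u)=1-e^{-\max(u,0)}. \tag{1}$$
Dense material pushes $y_i$ toward one, where the usual logarithmic linearization is unstable.

Fridovich-Keil, Valdivia, Wetzstein, Recht and Soltanolkotabi [1] therefore fit (1) directly by least squares. For Gaussian $a_i$, they prove geometric convergence of gradient descent, with an iteration count and a noise amplification of order $e^{O(\|x\|)}$. They support the Gaussian model by an analogy with Fourier sampling, and they explain the exponential by the difficulty of seeing into a metal box. Later work made the norm dependence polynomial in the Gaussian model, using other algorithms [2], [3].

For actual rays, the best guarantee we know of is that of Lou, Verchand, Fridovich-Keil and Pananjady [3, Theorem 2], for an extragradient method. It is exponential in the largest line integral of a feasible image. For planar images of norm at most $R$, this gives $\exp(O(Rn^{1/4}))$.

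Linear CT already has a condition number polynomial in $n$. The natural hope is therefore that the bounds of [1] extend to real rays in the form $\mathrm{poly}(n)\,e^{O(R)}$. We show that they do not, and we find the correct exponents. Our contributions are as follows.

- For band-limited images with $1\le R\le\sqrt n$ and large $n$, we prove upper and lower bounds $\exp(\Theta(R^{2/3}n^{1/6}))$. They apply to the iteration count with stable step sizes and to the optimal noise amplification. The hard image contains a thin plate, not a box. At unit norm, the plate needs to block only a fraction $O(n^{-2/3})$ of the rays to hide a constant fraction of the image's norm.
- In the same model we find the sharp exponent under an $L^p$ constraint for every $2\le p<\infty$. A total variation constraint removes the resolution from the exponent.
- For pixel images we find the exponent of the iteration count together with its leading constant. It exceeds the Gaussian exponent by a factor of order $\sqrt{\log n}$.

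## II. Problem formulation

Let $D$ be the unit disc and let $V_N$, $N\ge2$, be the space of real polynomials on $D$ of total degree at most $N$. These are the images that are band-limited in the singular functions of the Radon transform. We write $\|\cdot\|_p$ for the $L^p(D)$ norm and $\|\cdot\|=\|\cdot\|_2$. An orthonormal basis identifies $V_N$ with $\mathbb R^n$, where $n=(N+1)(N+2)/2$. In the plane, the $L^2$ norm of an attenuation coefficient does not depend on the unit of length, so this normalization involves no choice.

A *ray* is a chord with endpoints $e^{i(\theta\pm\varphi)}$, where $0<\varphi<\pi$. It has normal direction $\theta$, offset $\cos\varphi$ and length $2\sin\varphi$. We denote the integral of $z$ along it by $Xz(\theta,\varphi)$. Given $m$ rays, the rows $a_i^\top$ of $A\in\mathbb R^{m\times n}$ represent these integrals. The *standard scanner* has $M=2N+4$ and uses the $m=(N+1)(M-1)<4n$ rays
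$$\theta_u=\frac{\pi u}{N+1}\quad(0\le u\le N),\qquad \varphi_v=\frac{\pi v}{M}\quad(0<v<M).$$

As in [1], we set $f'(0)=1/2$ and study the iteration
$$\mathcal L(z)=\frac1{2m}\sum_{i=1}^m\big(y_i-f(a_i^\top z)\big)^2,\qquad z_t=\mathcal P_{\mathcal K}\big(z_{t-1}-\mu_t\nabla\mathcal L(z_{t-1})\big),\quad z_0=0, \tag{2}$$
where $\mathcal P_{\mathcal K}$ projects onto a closed convex set. The cone $\mathcal K_+=\{z:Az\ge0\}$ enforces nonnegative line integrals. We call a step *stable* if $0\le\mu_t\le\bar\mu:=m/\|A\|^2$. The step $\mu_t=1$ is stable for the standard scanner.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. For $0<R\le N$ we put
$$E_p=(NR^p)^{1/(p+1)},\qquad E=E_2\asymp R^{2/3}n^{1/6}.$$

## III. Sharp convergence in the unregularized setting

We begin with noiseless data. The upper bounds of Sections III–V are proved in Appendix B and the lower bounds in Appendix C.

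**Theorem 1.** *Let $x\in V_N$ be nonnegative with $\|x\|\le R\le N$. Run (2) on noiseless data from the standard scanner, with $\mathcal K=\mathcal K_+$ and $\mu_t=1$. Then*
$$\|z_t-x\|\le(1-\alpha)^tR,\qquad \alpha=cN^{-1}e^{-CE}.$$

The factor $N^{-1}$ is already present in linear CT. The next theorem shows that no redesign of the scanner improves the order of the exponent.

**Theorem 2.** *Suppose $R\le N$ and $E\ge C\log N$. There is a nonnegative $x\in V_N$ with $\|x\|\le R$ and the following property. For every finite family of rays, for $\mathcal K=\mathbb R^n$ or $\mathcal K=\mathcal K_+$, and for all stable steps, the noiseless iterates satisfy*
$$\|z_t-x\|\ge R/12\qquad\text{for all } t\le e^{cE}.$$
*The first step $\mu_1\ge0$ need not be stable, provided that $\|z_1\|\le5R$.*

The last clause allows a long first step, a device used in [1]. The hypothesis on $E$ holds for all $R\ge1$ once $N$ is large. In particular, an image of norm at most one can require $\exp(cn^{1/6})$ iterations.

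The exponent comes from a balance. A plate of width $k/N$ and norm $R$ attenuates the rays running along it by $\tau\asymp R\sqrt{N/k}$. Band-limitedness lets us infer those rays from the others at a price of $e^{\Theta(k)}$. Reading them directly has a price of $e^{\tau}$. The worst plate makes the two prices equal, which gives $k^3\asymp NR^2$.

## IV. Noisy results

The same exponent limits every reconstruction method once the data are perturbed.

**Theorem 3.** *Let $R\le N$.*

*(a) In the setting of Theorem 1, let $y_i=f(a_i^\top x)+\epsilon_i$, and suppose $\sigma:=\|\epsilon\|/\sqrt m\le\alpha R$. Then*
$$\|z_t-x\|\le(1-\alpha)^tR+\sigma/\alpha.$$

*(b) If $E\ge C\log N$, there are nonnegative $x_+,x_-\in V_N$ of norm at most $R$ such that $\|x_+-x_-\|=2R/11$ and*
$$|f(a^\top x_+)-f(a^\top x_-)|\le e^{-cE}\qquad\text{for every ray } a.$$

By (b), adversarial noise of size $e^{-cE}$ per ray forces every estimator to err by at least $R/11$ on one of the two images.

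Random noise gives a lower bound on the number of rays. Suppose the noise is independent $\mathcal N(0,s^2)$ and $m\le s^2e^{2cE}$. The two data distributions then have Kullback–Leibler divergence at most $1/2$, even if the rays are chosen adaptively. By Pinsker's inequality, every estimator errs by at least $R/11$ with probability at least $1/4$ on one of the two images.

## V. Sharp exponents in the regularized setting

With real rays, the regularizer determines how the exponent depends on the resolution.

**Theorem 4.** *Let $2\le p<\infty$ and $R\le N$.*

*(a) Let $x\in\mathcal K=\{z\in\mathcal K_+:\|z\|_p\le R\}$. Run (2) with $\mu_t=1$ on the standard scanner, at any noise level $\sigma$. Then*
$$\|z_t-x\|\le(1-\alpha)^t\|x\|+\sigma/\alpha,\qquad\alpha=cN^{-1}e^{-CE_p}.$$

*(b) If $E_p\ge C\log N$, there are nonnegative $x_\pm\in V_N$ with $\|x_\pm\|_p\le R$ whose measurements differ by at most $e^{-cE_p}$ on every ray. They satisfy $\|x_+-x_-\|_p=2R/11$ and $\|x_+-x_-\|\ge cN^{-2}$.*

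*(c) If $\|z\|_p$ in (a) is replaced by $\mathrm{TV}(z)=\int_D|\nabla z|+\int_{\partial D}|z|$, then (a) holds with $\alpha=cN^{-1}e^{-R}$.*

Thus no finite $p\ge2$ gives a polynomial guarantee at fixed $R$. Total variation does, because it charges for the faces of a plate however thin the plate is. Part (c) uses only a bound on the largest line integral, as in [3], and is included for contrast.

## VI. Pixel images

Now let images be constant on each of the $n=N^2$ half-open unit pixels of $[0,N)^2$. A ray is a line meeting this square, and $a_i$ lists its lengths of intersection with the pixels. Put
$$\mathcal K_R=\{z\ge0:\|z\|\le R\},\qquad\gamma=\sqrt{\log n/\pi}.$$

**Theorem 5.** *Run (2) on noiseless data with $\mathcal K=\mathcal K_R$.*

*(a) There is a family of $O(n^{3/2})$ rays such that, for all $R>0$ and $x\in\mathcal K_R$, the steps $\mu_t=\bar\mu$ give*
$$\|z_t-x\|\le\big(1-cn^{-6}e^{-2(\gamma+C)R}\big)^tR.$$

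*(b) Let $0<\delta<1/3$, $N\ge N_0(\delta)$ and $R>0$. There is $x\in\mathcal K_R$ such that, for every finite family of rays with $A\neq0$ and all stable steps,*
$$\|z_t-x\|\ge\delta R/2\qquad\text{for all }t\le\tfrac\delta4\,e^{(2-6\delta)\gamma R}.$$

The proof is in Appendix D. Pixel corners leave kinks in the projections in every oblique direction, so a single plate no longer hides anything. The Gaussian exponent still fails. Letting $R\to\infty$ in (b) excludes every iteration bound of the form $F(n)e^{CR}$, whatever the function $F$.

## VII. Related work

*Nonlinear CT.* Charisopoulos and Willett [2] obtain polynomial dependence on $\|x\|$ for Gaussian measurements with a nonsmooth loss. Lou et al. [3] improve those bounds and also treat nonnegative designs, as described in the introduction. Chen and Pananjady [4] prove NP-hardness for a multimaterial model with unrestricted measurement vectors. Our lower bounds need only one material and one energy, and they concern true lines. The termwise monotonicity used in Appendix A is familiar from work on learning a single neuron [5].

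*Incomplete data.* Limited-angle tomography is severely ill-conditioned [6], and the artifacts caused by general missing regions have been described microlocally [7]. In those works the missing rays are prescribed. Here the image creates them out of its own norm, and we optimize over all ways of doing so.

*Tools.* We use the singular value decomposition of Cormack and Marr [8], [9]. Lemma 1 is a discrete Remez-type inequality. Estimates of this kind, and their proof by interpolating trigonometric polynomials, are known in super-resolution [10]. Moitra [11] used powers of the Fejér kernel for lower bounds in that setting. Rational ray directions are classical in discrete tomography [12]. The inverse-distance profile in Appendix D is the standard example for the logarithm in the planar Kakeya maximal inequality [13].

## VIII. Discussion

The theorems of [1] concern Gaussian vectors, and nothing here contradicts them. Global convergence survives the passage to real rays once line integrals are constrained to be nonnegative. The resolution-free exponent does not survive, in either of our image models. The difference between Theorems 2 and 5 also shows that worst-case guarantees for pixels can rest on the exact shape of their corners.

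Our results are planar and worst-case. The constants in the band-limited lower bounds are far from optimized, so we make no numerical prediction at clinical resolutions. The iteration lower bounds concern (2) with the stated steps, while the noise lower bounds apply to all methods. The leading constant in the band-limited exponent remains open, as does the exponent for three-dimensional cone-beam scanners.

## Appendix A: The gradient as a reweighted linear residual

For $v\ge0$ and $u\ne v$, define $w(u,v)$ by $f'(u)(f(u)-f(v))=w(u,v)(u-v)$, and set $w(v,v)=e^{-2v}$. Since $f$ is nondecreasing and 1-Lipschitz, $0\le w\le1$. For $u,v\ge0$, the difference quotient of $f$ is the mean of $e^{-s}$ between $u$ and $v$. Jensen's inequality gives the lower bound in
$$\tfrac12e^{-(3u+v)/2}\le w(u,v)\le e^{-2\min(u,v)}. \tag{3}$$

Assume $Ax\ge0$. At a point $z$, write $d=A(z-x)$, $w_i=w(a_i^\top z,a_i^\top x)$ and $H(z)=\frac1m\sum_iw_ia_ia_i^\top$. The noiseless gradient equals $H(z)(z-x)$. We use four consequences.

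First, if $Az\ge0$, then (3) gives
$$w_i\ge\tfrac12e^{-2a_i^\top\bar z},\qquad\bar z=(3z+x)/4. \tag{4}$$

Second, noise changes the gradient by at most $\sigma\|A\|/\sqrt m$, and $\mu H(z)\preceq I$ for stable $\mu$. Suppose $x\in\mathcal K$ and $\mu H(z)\succeq\alpha I$. Since projections are nonexpansive, the next iterate $z'$ obeys
$$\|z'-x\|\le(1-\alpha)\|z-x\|+\mu\sigma\|A\|/\sqrt m. \tag{5}$$

Third, for noiseless data and stable $\mu$ we have $\mu^2\|\nabla\mathcal L(z)\|^2\le\frac\mu m\sum_i w_id_i^2$. Expanding the square yields
$$\|z-\mu\nabla\mathcal L(z)-x\|^2\le\|z-x\|^2-\frac\mu m\sum_iw_id_i^2. \tag{6}$$

Fourth, if $a_i^\top x\ge\tau>0$ and $0<\delta<1$, then
$$w_i|d_i|\le\frac{w_id_i^2}{\delta\tau}+e^{-2(1-\delta)\tau}|d_i|. \tag{7}$$
The first term suffices when $|d_i|\ge\delta\tau$. Otherwise $a_i^\top z\ge(1-\delta)\tau$, and the second suffices by (3).

## Appendix B: Proof of the band-limited upper bounds

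### Proof outline

Step I bounds the conditioning of the linear scanner. Step II shows that few rays in any view are strongly attenuated. Step III shows that a view can lose those rays at a controlled price. Step IV combines the three estimates.

### Step I: The linear scanner

The complex Zernike polynomials $Z_{j,l}$, with $|l|\le j\le N$ and $j-l$ even, form an orthogonal basis of the polynomials of degree at most $N$. They satisfy [8], [9]
$$\|Z_{j,l}\|^2=\frac\pi{j+1},\qquad XZ_{j,l}(\theta,\varphi)=\frac2{j+1}\,e^{il\theta}\sin((j+1)\varphi). \tag{8}$$
Thus $Xz$ extends to a trigonometric polynomial that is odd in $\varphi$. Let $z^{(j)}$ be the component of $z$ with index $j$, and let a bar denote the mean over a period in each variable. Then
$$\overline{|Xz|^2}=\sum_j\frac{2\|z^{(j)}\|^2}{\pi(j+1)}. \tag{9}$$

The sines in (8) are orthogonal on the points $\varphi_v$, each with squared norm $M/2$. For fixed $j$, the exponentials are orthogonal on the points $\theta_u$, because their frequencies differ by even integers of size at most $2N$. Hence $\|Az\|^2/m=\frac M{M-1}\overline{|Xz|^2}$, and
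$$\frac{\|z\|^2}{2(N+1)}\le\frac{\|Az\|^2}m\le\|z\|^2. \tag{10}$$

### Step II: Few rays per view are dark

Fix $\theta$ and $p\ge2$, and let $T(\varphi)=Xz(\theta,\varphi)$. Hölder's inequality gives
$$|T(\varphi)|^p\le2^{p-1}\sin\varphi\int_{\text{chord}}|z|^p.$$
Integrating in $\varphi$ gives $\|T\|_{L^p(0,\pi)}\le2\|z\|_p$.

Bernstein's inequality states that $\|T'\|_{L^p}\le(\deg T)\|T\|_{L^p}$ on the circle [14, Ch. X]. By parity, it also holds on $(0,\pi)$ here. On $I_v=[\varphi_v-\pi/M,\varphi_v]$ we have $|T(\varphi_v)|\le\frac M\pi\int_{I_v}|T|+\int_{I_v}|T'|$. Hölder's and Minkowski's inequalities now yield
$$\Big(\frac\pi M\sum_v|T(\varphi_v)|^p\Big)^{1/p}\le\Big(1+\frac{\pi(N+1)}M\Big)\|T\|_{L^p(0,\pi)}\le6\|z\|_p.$$
Consequently, for every $k\ge1$, at most $k$ rays in each view satisfy
$$a_i^\top z>6\|z\|_p(M/k)^{1/p}. \tag{11}$$

### Step III: Losing rays

**Lemma 1.** *Let $G$ be the $2M$ multiples of $\pi/M$ on the circle. Let $B\subset G$ have at most $s$ points, where $1\le s\le M/2$ is an integer. Every trigonometric polynomial $T$ of degree at most $N+1$ satisfies*
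$$\sum_G|T|^2\le e^{8s}\sum_{G\setminus B}|T|^2.$$

*Proof.* We bound $T$ at a point of $B$, which we translate to $0$. Put $L=\lfloor M/(2s)\rfloor\ge M/(4s)$. List the other points of $B$ as $\beta_1,\beta_2,\ldots\in(-\pi,\pi]$ in order of absolute value, so that $|\beta_r|\ge\pi r/(2M)$. Define
$$l_r=\min\{L,\lfloor\pi/|\beta_r|\rfloor\},\qquad q_r(\varphi)=\frac{1-e^{il_r(\varphi-\beta_r)}}{1-e^{-il_r\beta_r}}.$$
Then $q_r(0)=1$ and $q_r(\beta_r)=0$. Since $\min\{L|\beta_r|,\pi/2\}\le l_r|\beta_r|\le\pi$, the denominator has modulus at least $\min\{2L|\beta_r|/\pi,1\}\ge r/(4s)$. Therefore $\prod_r|q_r|\le(8s)^s/s!\le(8e)^s$.

Set
$$Q(\varphi)=e^{i(N+2)\varphi}\Big(\frac2M\sum_{j=0}^{M/2-1}e^{ij\varphi}\Big)\prod_rq_r(\varphi).$$
The middle factor has squared norm $4$ on $G$, so $\sum_G|Q|^2\le4(8e)^{2s}$. All frequencies of $TQ$ lie in $[1,2M-2]$, so $\sum_GTQ=0$. It follows that $T(0)=-\sum_{G\setminus B}TQ$. Apply Cauchy–Schwarz, sum over the points of $B$, and use $1+4s(8e)^{2s}\le e^{8s}$. ∎

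### Step IV: Completing the proofs

Suppose $z,x\in\mathcal K_+$ and $\|\bar z\|_p\le2R$. Take $k=\min\{\lceil E_p\rceil,\lfloor M/4\rfloor\}$. Since $E_p\le N$, we have $E_p/4\le k\le E_p+1$. By (11), all but $k$ rays in each view satisfy
$$a_i^\top\bar z\le12R(16N/E_p)^{1/p}\le48E_p.$$
By (4), these rays have $w_i\ge\frac12e^{-96E_p}$.

For any $h\in V_N$, apply Lemma 1 with $s=2k$ to each $Xh(\theta_u,\cdot)$, deleting the points $\pm\varphi_v$ of the exceptional rays. Summing over views and using (10) gives
$$H(z)\succeq\frac{e^{-96E_p-16k}}{4(N+1)}I\succeq cN^{-1}e^{-CE_p}I. \tag{12}$$

In Theorem 4(a), $\bar z\in\mathcal K$ at every step. The claim follows from (5), (10) and (12).

For Theorem 3(a), take $p=2$. If $\|z_{t-1}-x\|\le R$, then $\|\bar z\|\le2R$, and so
$$\|z_t-x\|\le(1-\alpha)\|z_{t-1}-x\|+\sigma\le R.$$
By induction this recursion holds for all $t$, and summing it proves the claim. Theorem 1 is the case $\sigma=0$.

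For Theorem 4(c), apply the divergence theorem on each side of a chord to $z$ times the chord's unit normal. Adding the two bounds gives $2|a_i^\top z|\le\mathrm{TV}(z)$. Hence $w_i\ge e^{-R}/2$ by (4), and (5) and (10) finish the proof. ∎

## Appendix C: Proof of the band-limited lower bounds

### Proof outline

Step I constructs an image $h$ that is visible essentially only on a small set $S$ of rays. Step II constructs a plate that darkens $S$. Step III makes the images nonnegative and proves the noise bounds. Step IV shows that gradient descent cannot acquire the component along $h$, even in its early iterations, before it has reconstructed the plate.

Fix $2\le p<\infty$ and put
$$J=\lfloor N/12\rfloor,\qquad k=\lfloor10^{-4}E_p\rfloor,\qquad L=\lfloor J/(2k)\rfloor,\qquad\rho=20/L.$$
Since $C\log N\le E_p\le N$, we may assume that $k$ and $N$ exceed any fixed constant and that $k\ge10\log N$. Then
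$$40k/J\le\rho\le\min\{E_p/N,\ \pi/12\}. \tag{13}$$

### Step I: The hidden image

The function $F(t)=\big(\frac{\sin Lt}{L\sin t}\big)^{2k}$ is an even, $\pi$-periodic trigonometric polynomial of degree at most $J$. It is at least $(2/\pi)^{2k}$ for $|t|\le\pi/(2L)$, and at most $(\pi/(2L|t|))^{2k}$ for $|t|\le\pi/2$. Therefore
$$\frac{\int_{\rho\le|t|\le\pi/2}F}{\int_{|t|\le\pi/2}F}\le\frac{40}\pi\Big(\frac{\pi^2}{80}\Big)^{2k}\le e^{-k}.$$

Define the window
$$\Phi(t)=\int_{t-2\rho}^{t+2\rho}F\ \Big/\int_{-\pi/2}^{\pi/2}F.$$
It is again even, $\pi$-periodic and of degree at most $J$, and $0\le\Phi\le1$. Moreover, $\Phi\ge1/2$ on $[-\rho,\rho]$, and $\Phi\le e^{-k}$ at distance at least $3\rho$ from $\pi\mathbb Z$.

We claim that some $h\in V_{3J}$ has
$$Xh(\theta,\varphi)=\Phi(\theta)\,\Phi(\varphi-\pi/2)\sin((2J+1)\varphi).$$
The right side is real. It is a combination of terms $e^{il\theta}\sin((j+1)\varphi)$ with $j,l$ even and $|l|\le J\le j\le3J$. Each such term occurs in (8), which proves the claim.

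Since $\Phi^2$ has degree less than $4J+2$,
$$\overline{|Xh|^2}=\tfrac12\big(\overline{\Phi^2}\big)^2\ge\rho^2/(8\pi^2).$$
All components of $h$ have $j\ge J$, so (9) gives $\|h\|\ge\rho\sqrt J/8$. By (13),
$$\|h\|\ge\tfrac34\sqrt{\rho k}\qquad\text{and}\qquad\|h\|\ge N^{-1/2}. \tag{14}$$

Let $S$ be the set of rays with $\mathrm{dist}(\theta,\pi\mathbb Z)<3\rho$ and $|\varphi-\pi/2|<3\rho$. For a ray $a$ of length $\ell=2\sin\varphi$, the bound $|\sin((2J+1)\varphi)|\le(2J+1)\sin\varphi$ gives
$$|a^\top h|\le1\ \text{ on }S,\qquad|a^\top h|\le e^{-k}\min\{1,N\ell\}\ \text{ off }S. \tag{15}$$

### Step II: The plate

Put $L'=\lfloor\pi/(12\rho)\rfloor\ge\pi/(24\rho)$. For $\xi\in D$, write $\xi_1=\sin t$ with $|t|\le\pi/2$, and define
$$b(\xi)=3\Big(\frac{\sin L't}{L'\sin t}\Big)^2.$$
This is a polynomial in $\xi_1$ of degree $2L'-2\le N$, with $0\le b\le3$. It is at least $12/\pi^2>1$ where $|t|\le6\rho$.

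Every chord in $S$ has length at least one. Its endpoints, and hence all its points, lie in the strip $|\xi_1|\le\sin6\rho$. Also $\int_Db/3\le2\pi/L'\le48\rho$. Thus
$$a^\top b\ge1\ \text{ on }S,\qquad\|b\|_p\le21\rho^{1/p}. \tag{16}$$

### Step III: Two nonnegative images

**Lemma 2.** *For $h\in V_s$ and $p\ge2$, there is $g\in V_{4s}$ with $g\ge|h|$ on $D$ and $\|g\|_p\le\frac92\|h\|_p$. Moreover, $\|h\|_p\le(s+1)^{3/2}\|h\|$.*

*Proof.* The first two coordinates map the uniform probability measure on the sphere $\mathbb S^3$ to the uniform probability measure on $D$. We may therefore regard $h$ as a polynomial on $\mathbb S^3$.

Polynomials of degree at most $s$ on $\mathbb S^3$ form a space of dimension $n_s=\sum_{j=0}^s(j+1)^2$. Note that $n_{2s}\le8n_s$ and $n_s\le(s+1)^3$. By rotation invariance, the reproducing kernel $\Gamma_s$ of this space obeys
$$\Gamma_s(\xi,\xi)=\int\Gamma_s(\xi,\zeta)^2d\zeta=n_s.$$
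Cauchy–Schwarz gives $|h|\le\sqrt{n_s/\pi}\,\|h\|$, which implies the last assertion.

The function $h(\cdot)\Gamma_s(\xi,\cdot)$ has degree at most $2s$, so
$$n_sh(\xi)=\int h(\zeta)\Gamma_s(\xi,\zeta)\Gamma_{2s}(\xi,\zeta)\,d\zeta.$$
It follows that
$$|h(\xi)|\le g(\xi):=\int|h(\zeta)|\,\frac{\Gamma_s(\xi,\zeta)^2+\Gamma_{2s}(\xi,\zeta)^2}{2n_s}\,d\zeta.$$
This kernel is symmetric and nonnegative, with mass at most $9/2$. Schur's test gives the norm bound.

Finally, $g$ has degree at most $4s$ and is invariant under rotations of $(\xi_3,\xi_4)$. Average a representing polynomial over those rotations and substitute $\xi_3^2+\xi_4^2=1-\xi_1^2-\xi_2^2$. This shows that $g\in V_{4s}$. ∎

Apply the lemma with $s=3J$, and define
$$x_\pm=\frac R8+\tau b+\eta(g\pm h),\qquad\tau=\frac R{84\rho^{1/p}},\qquad\eta=\frac R{11\|h\|_p}.$$
The three summands are nonnegative elements of $V_N$, with $L^p$ norms at most $R/4$, $R/4$ and $R/2$. Clearly $\|x_+-x_-\|_p=2R/11$. Since $E_p\ge1$ implies $R\ge N^{-1/2}$, Lemma 2 also gives $\|x_+-x_-\|\ge cN^{-2}$.

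By (13), $\tau\ge E_p/84\ge k$. On $S$, both measurements therefore lie in $[1-e^{-k},1]$.

Next, (14) and $\|h\|\le2\|h\|_p$ give $2\eta\le N^{3/2}$. Off $S$, (15) then shows that the measurements differ by at most $N^{3/2}e^{-k}\le e^{-k/2}$. This proves Theorems 3(b) and 4(b). ∎

### Step IV: Proof of Theorem 2

Take $p=2$. Since $\langle x_+-x_-,h\rangle=2R\|h\|/11$, we can choose $x\in\{x_+,x_-\}$ with
$$|\langle x,h\rangle|\ge R\|h\|/11. \tag{17}$$
Every ray satisfies
$$|a^\top h|\le a^\top x/\tau. \tag{18}$$
On $S$ this follows from (15) and (16). Off $S$ it follows from (15), from $a^\top x\ge R\ell/8$, and from $8Ne^{-k}\le84\sqrt\rho$.

The optimality conditions for projection onto $\mathcal K_+$ give
$$z_t=z_{t-1}-\frac{\mu_t}m\sum_iw_{ti}d_{ti}a_i+A^\top\lambda_t,\qquad\lambda_t\ge0,\quad\lambda_t^\top Az_t=0. \tag{19}$$
Here $w_t$ and $d_t$ are evaluated at $z_{t-1}$. If $\mathcal K=\mathbb R^n$, take $\lambda_t=0$.

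*The first step.* Since $d_1=-Ax\le0$, the point $z_1$ is a nonnegative combination of the $a_i$. By (18),
$$|\langle z_1,h\rangle|\le\langle z_1,x\rangle/\tau\le5R^2/\tau.$$
Also $\|z_1-x\|\le6R$. A stable first step has $\|z_1\|\le2R$ by (6), so it is covered as well.

*The later steps.* By (19),
$$\|z_t-A^\top\lambda_t-x\|^2\ge\|z_t-x\|^2+2\lambda_t^\top Ax.$$
Combine this with (6) and telescope. We obtain $\|z_t-x\|\le6R$ for all $t$, and
$$\sum_{t\ge2}\Big(\frac{\mu_t}m\sum_iw_{ti}d_{ti}^2+2\lambda_t^\top Ax\Big)\le36R^2. \tag{20}$$

On $S$, use (7) with $\delta=1/2$, together with (15), $\tau\ge k$ and $\ell_i\ge1$. Off $S$, use (15) alone. In both cases,
$$w_{ti}|d_{ti}|\,|a_i^\top h|\le\frac2\tau w_{ti}d_{ti}^2+Ne^{-k}\ell_i|d_{ti}|.$$
The vector $(\ell_i)$ is $A$ applied to the constant image $1$, whose norm is $\sqrt\pi$. For stable steps, Cauchy–Schwarz gives $\frac{\mu_t}m\sum_i\ell_i|d_{ti}|\le6\sqrt\pi R\le11R$.

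Now take the inner product of (19) with $h$ and sum over $t\le T$. Bounding the multiplier terms by (18) and applying (20), we find
$$|\langle z_T,h\rangle|\le77R^2/\tau+11TRNe^{-k}.$$
By (14),
$$\frac{|\langle z_T,h\rangle|}{R\|h\|}\le\frac{10^4}{\sqrt k}+11TN^{3/2}e^{-k}.$$
For $T\le e^{k/2}$, the right side is at most $1/132$, because $k\ge10\log N$ and both $k$ and $N$ are large. Together with (17), this gives $\|z_T-x\|\ge R/11-R/132=R/12$. ∎

## Appendix D: Proof of Theorem 5

### A. The upper bound

Choose a prime $q$ with $N<q\le2N$. Use the lines $\kappa\cdot\xi=j$, where $\kappa=(r,q)$ or $(q,r)$, and $r,j$ are integers with $0<|r|<q$ and $|j|\le2qN$. Write $a_{\kappa,j}$ for the corresponding vectors. Lines that miss the square give zero rows, which do not affect the iteration with step $\bar\mu$. There are $O(N^3)$ lines, each with $\|a_{\kappa,j}\|^2\le2N$, so $\|A\|^2\le CN^4$.

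**Step I: Three rays read one corner.** Extend an image $h$ by zero. As distributions,
$$\partial_1\partial_2h=\sum_v\Delta h(v)\,\delta_v,$$
where $v$ ranges over $\{0,\ldots,N\}^2$ and $\Delta h(v)$ is the alternating sum of the four pixel values at $v$. The continuous function $G(s)=|\kappa|^{-1}\int_{\kappa\cdot\xi=s}h$ therefore satisfies
$$\kappa_1\kappa_2G''=\sum_v\Delta h(v)\,\delta_{\kappa\cdot v}.$$
The integers $\kappa\cdot v$ are distinct because $q>N$ is prime. With $j=\kappa\cdot v$, we get
$$|\Delta h(v)|=|\kappa_1\kappa_2|\,|G(j+1)-2G(j)+G(j-1)|\le8N\max_{|j'-j|\le1}|a_{\kappa,j'}^\top h|. \tag{21}$$

**Step II: Neighboring rays are close.** By symmetry take $\kappa=(r,q)$, and parametrize lines $j$ and $j+1$ by $\xi_1$. They lie in different grid cells only when $(j-r\xi_1)/q$ modulo one belongs to $[1-1/q,1)$. The set of such $\xi_1\in[0,q]$ has measure one. Arc length is at most $\sqrt2\,d\xi_1$, so
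$$\|a_{\kappa,j+1}-a_{\kappa,j}\|\le\|a_{\kappa,j+1}-a_{\kappa,j}\|_1\le2\sqrt2.$$

**Step III: Every corner has a light direction.** Fix $v$. The chosen lines through $v$ have angular gaps at most $2/q$. Average their vectors, weighting each by the following gap divided by $\pi$, and call the result $\bar a$.

For a pixel $Q$, consider the length of its intersection with the line through $v$ at angle $\theta$. This function is at most $\sqrt2$ and has a bounded number of monotone pieces. The error bound for Riemann sums and polar coordinates give
$$\bar a(Q)\le\frac1\pi\int_Q\frac{d\xi}{|\xi-v|}+\frac CN.$$
At most four pixels touch $v$. By Cauchy–Schwarz, the squares of the main terms over all other pixels sum to at most
$$\frac1{\pi^2}\int_{1\le|\xi|\le\sqrt2N}\frac{d\xi}{|\xi|^2}=\gamma^2+O(1).$$
Hence $\|\bar a\|\le\gamma+C$. For any $\bar z\in\mathcal K_R$, some chosen line through $v$ thus has $a^\top\bar z\le(\gamma+C)R$. By Step II, so do its two neighbors, after increasing $C$.

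**Step IV: Completing the proof.** Let $z,x\in\mathcal K_R$, so that $\bar z\in\mathcal K_R$. By (4), (21) and Step III, every $v$ satisfies
$$|\Delta h(v)|\le CNe^{(\gamma+C)R}\Big(\sum_iw_i(a_i^\top h)^2\Big)^{1/2}.$$
Each pixel value is a sum of at most $N^2$ of the numbers $\Delta h(v)$, so $\|h\|\le N^3\max_v|\Delta h(v)|$. Together with $\|A\|^2\le CN^4$, this yields
$$\bar\mu H(z)\succeq cN^{-12}e^{-2(\gamma+C)R}I.$$
Now apply (5). ∎

### B. The lower bound

Let $Q_0$ be the pixel containing the center of the square, and let $e_0$ be its coordinate vector. Set $b(Q)=1/(1+r_Q)$, where $r_Q$ is the distance between the centers of $Q$ and $Q_0$. Comparison with an integral gives $\|b\|^2\le2\pi\log N+C$. Every line meeting $Q_0$ satisfies
$$a^\top b\ge2\int_0^{N/2-1}\frac{ds}{s+3}\ge2\log N-C.$$
Define
$$x=(1-\delta)R\,b/\|b\|+\delta Re_0\in\mathcal K_R.$$
For $N\ge N_0(\delta)$, every ray meeting $Q_0$ has $a^\top x\ge\tau:=(1-2\delta)\gamma R$.

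Projection onto $\mathcal K_R$ takes the positive part and then scales it by a factor of at most one. Step $t$ therefore raises the value at $Q_0$ by at most $\frac{\mu_t}m\sum_iw_{ti}|d_{ti}|\,a_i(Q_0)$.

By (6), we have $\|z_t-x\|\le R$ and $\sum_t\frac{\mu_t}m\sum_iw_{ti}d_{ti}^2\le R^2$. Also $a_i(Q_0)\le\sqrt2$, and Cauchy–Schwarz gives $\frac{\mu_t}m\sum_i|d_{ti}|\,a_i(Q_0)\le R$. Applying (7), we obtain
$$z_T(Q_0)\le\frac{\sqrt2R^2}{\delta\tau}+TRe^{-2(1-\delta)\tau}.$$
The first term is at most $\delta R/4$ for $N\ge N_0(\delta)$, since $\gamma\to\infty$. The second is at most $\delta R/4$ for $T\le\frac\delta4e^{(2-6\delta)\gamma R}$. Since $x(Q_0)\ge\delta R$, the error is at least $\delta R/2$. ∎
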